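# Bayesian Vote Manipulation: Exact Trade-offs Between Coalition Size and Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal strategy of a coalition with probabilistic beliefs about the other votes is NP-hard to compute. We ask what this hardness costs the coalition. If $c$ manipulators can succeed with probability $p$, how many are needed to succeed with probability $q\le p$ using a strategy found in polynomial time? For the Borda rule we give an algorithm that enlarges the coalition by a factor of $1+\frac{1-p}{1-q}$, for arbitrary beliefs. We prove that this entire curve is optimal *if and only if* a standard biclique problem is hard, as it is under the Small Set Expansion Hypothesis. The method extends to all positional scoring rules, and also gives matching bounds for veto and $k$-approval. Other rules behave very differently. Unless P = NP, accepting more risk does not help under maximin, where the factor is exactly 2, or under Copeland, where no finite factor suffices.

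## 1 INTRODUCTION

Computational hardness is often proposed as a barrier to the manipulation of elections. When the manipulators know the sincere votes, the barrier is frequently low. Under the Borda rule, for instance, a greedy algorithm needs at most one more manipulator than the optimum [22].

Lu, Tang, Procaccia and Boutilier [13] replaced full knowledge by a distribution over vote profiles. They offered the coalition two tools. One is a mixed-integer program that finds the best strategy for a collection of sampled profiles, but may take exponential time. The other is the *balanced strategy*, which treats all rivals alike and ignores the beliefs altogether. They suggested that the complexity of the sampled problem, and variants of the balanced strategy that respond to the beliefs, deserve further study.

We ask how much room lies between these two tools: *how many manipulators can an efficient coalition save by using its beliefs?* Under Borda, a balanced coalition of size $2c$ does at least as well as any coalition of size $c$. Efficient use of the beliefs should therefore cost a factor between 1 and 2 in coalition size.

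Our main contribution is to determine this factor. It depends on the additional risk that the coalition accepts. A coalition willing to fail $\sigma$ times as often as the optimum needs only $1+1/\sigma$ times as many members. Existing techniques give $\min\{2,\sigma/(\sigma-1)\}$, so for $\sigma=2$ the factor drops from 2 to $3/2$. Under a known hypothesis on bicliques, no point of the curve can be improved. In particular, a coalition that accepts no additional risk cannot beat the balanced strategy in the worst case. We also show that the hypothesis cannot be avoided: if it fails, the curve can be beaten.

Our second contribution is to show that the shape of the trade-off separates voting rules. Veto has a steeper curve than Borda. Maximin has a flat one: it is NP-hard to tell whether $c$ manipulators can succeed with certainty or $1.99c$ manipulators cannot succeed even 1% of the time. With a known profile, by contrast, a factor of $5/3$ is achievable [21]. Under Copeland, not even polynomially many additional manipulators help.

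## 2 BACKGROUND

### 2.1 VOTING RULES

There are $m=N+1$ alternatives: a *desired alternative* $d$ and its *rivals* $a_1,\dots,a_N$. A *vote* is a ranking of the alternatives, and a *profile* is a list of votes. Each rule below selects an alternative of maximum score, with ties broken against $d$.

A *positional scoring rule* has, for each $m$, a vector $\alpha_1\ge\dots\ge\alpha_m\ge0$ with $\alpha_1>\alpha_m$. A vote gives $\alpha_j$ points to the alternative in position $j$. We assume that the entries are integers, bounded by a polynomial in $m$ and computable in polynomial time. Borda uses $(m-1,\dots,0)$. The $k$-approval rule uses $k$ ones followed by zeros; plurality has $k=1$ and veto has $k=m-1$.

The *margin* of $a$ over $a'$ is the number of votes ranking $a$ above $a'$, less the number doing the opposite. The *maximin* score of an alternative is its smallest margin. Its *Copeland* score is its number of positive margins, plus a fixed value in $[0,1]$ for each zero margin.

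### 2.2 MANIPULATION

With a known profile, Borda manipulation is NP-hard [2, 6]. However, the smallest successful coalition can be approximated within an additive 1 [22], and within an additive $m-2$ for any scoring rule [19]. Keller *et al.* [11] instead approximate the score of the strongest rival. For maximin, the factor 2 of [22] was improved to $5/3$ in [21].

Work on uncertain votes has concentrated on exact complexity. It covers probabilistic beliefs [4], dominating manipulations [5], and manipulations that succeed in every completion of a partial profile [7]. To our knowledge, the approximability of coalition size under arbitrary beliefs has not been determined for any of the rules above, apart from trivial cases such as plurality.

### 2.3 CHANCE CONSTRAINTS AND BICLIQUES

For scoring rules, Bayesian manipulation is a chance-constrained covering problem. The closest earlier algorithm is that of Xie and Ahmed [20], which multiplies the failure probability by $\sigma$ and the cost by $\sigma/(\sigma-1)$. The same trade-off appears for unbalanced cuts [9]. Like these algorithms, ours rounds a relaxation at a threshold. The improvement comes from a relaxation that constrains every score level separately. Such level constraints are familiar in ordered optimization [17, 3].

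A *biclique* in a bipartite graph with sides $L,R$ is a pair $L'\subseteq L$, $R'\subseteq R$ with all edges between them present. It is an $(s,s')$-*biclique* if $|L'|\ge s|L|$ and $|R'|\ge s'|R|$.

**Biclique Hypothesis (BH).** *For every $\delta\in(0,\frac14)$, no polynomial-time algorithm finds a $(\delta,\delta)$-biclique in every graph that has a $(\frac12-\delta,\frac12-\delta)$-biclique.*

Manurangsi [14, Lemma 9] proved that, under the Small Set Expansion Hypothesis [18], it is NP-hard for every $\delta>0$ to distinguish graphs with a $(\frac12-\delta,\frac12-\delta)$-biclique from graphs with no $(\delta,\delta)$-biclique. That hypothesis and P ≠ NP therefore imply BH.

## 3 THE OVERHEAD OF EFFICIENT MANIPULATION

We first define the quantity of interest and then state our results.

### 3.1 THE MODEL

As in the optimization framework of [13], beliefs are given by a list of $T$ equally likely profiles, each with $n$ sincere votes. Repetitions are allowed. A *strategy* specifies one additional vote for each manipulator. Its *success probability* is the fraction of the profiles on which $d$ wins once these votes are added. Moving $d$ to the top of a vote never hurts $d$ under our rules, so we assume that all manipulators rank $d$ first.

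Fix rationals $0<q\le p\le1$ with $q<1$. A factor $\lambda\ge1$ is *achievable* for a rule if there are a polynomial $b$ and a polynomial-time algorithm with the following guarantee. The input is a list of profiles and a number $c$ in unary. Whenever some strategy for $c$ manipulators has success probability at least $p$, the algorithm returns a strategy for at most $\lambda c+b(m)$ manipulators with success probability at least $q$.

The *overhead* of the rule at $(p,q)$ is the infimum of the achievable factors. Allowing the term $b(m)$ strengthens our lower bounds. Our algorithms for Borda, $k$-approval and maximin need only a constant in its place.

We write
$$\tau=\frac{p-q}{1-q}\in[0,1],\qquad\text{so that}\qquad 1-\tau=\frac{1-p}{1-q}.$$

### 3.2 MAIN RESULTS

**Theorem 1.** *For all $(p,q)$, the overhead is at most the value in the table, where $1/0=\infty$. It equals that value under the assumption shown.*

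| Rule | Overhead | Assumption |
|---|---|---|
| Borda | $2-\tau=1+\frac{1-p}{1-q}$ | BH |
| Veto | $1/\tau$ | BH |
| $k$-approval with $k/m\to\beta$ | $\min\{1/\tau,\ 1/(1-\beta)\}$ | BH |
| Maximin | $2$ | P ≠ NP |
| Copeland | $\infty$ | P ≠ NP |

The first three rows follow from bounds for arbitrary scoring rules (Thms. 5 and 8). For Borda, the assumption is also necessary.

**Theorem 2.** *The overhead of Borda equals $2-\tau$ for all $(p,q)$ if and only if BH holds.*

Our baseline is an elementary observation. Here the *balanced strategy* for $2c$ manipulators consists of $c$ pairs of votes, each pair ranking the rivals in opposite orders.

**Proposition 3.** *Under Borda and maximin, the balanced strategy for $2c$ manipulators wins on every profile on which some strategy for $c$ manipulators wins.*

*Proof.* Under Borda, one vote raises the lead of $d$ over a rival by at most $N$, while a pair raises it by $N+1$. Under maximin, $c$ votes change each score by at most $c$, so they raise the lead by at most $2c$. The balanced strategy raises the score of $d$ by $2c$ and raises no other score. □

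## 4 AN ALGORITHM FOR SCORING RULES

A manipulator who ranks a rival $j$th from the bottom gains $w_j=\alpha_1-\alpha_{m+1-j}$ points on that rival. Thus $w_1\ge\dots\ge w_N\ge0$. The *gain vector* $x$ of a strategy for $c$ manipulators is a sum of $c$ permutations of $w$.

Let $g_i^t$, the *deficit* against $a_i$ in profile $t$, be the score of $a_i$ minus the score of $d$ plus one, or zero if this is negative. Then $d$ wins on profile $t$ iff $x\ge g^t$. For a set $S$ of profiles, let $G^S$ be the coordinatewise maximum of their deficit vectors, with $G^\emptyset=0$.

For real $s\in(0,N]$ and integer $1\le j\le N$, define
$$W(s)=\int_0^s w_{\lceil r\rceil}\,dr,\qquad \mu(s)=\frac{W(s)}s,\qquad \Phi_j=\sum_{i=1}^N(w_i-w_j)_+,$$
and set $\mu(0)=w_1$. The function $W$ is nondecreasing, $\mu$ is nonincreasing, and
$$W(s)=s\,w_j+\Phi_j\qquad\text{for } j=\lceil s\rceil. \tag{1}$$
Let $\mathrm{top}_k(g)$ be the sum of the $k$ largest entries of a nonnegative vector $g$, and let
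$$\|g\|=\max_{1\le k\le N}\frac{\mathrm{top}_k(g)}{W(k)}.$$

Up to rounding, $\|g\|$ is the number of manipulators needed to overcome the deficits $g$. This is the known-profile case, and the next lemma is a variant of the scheduling approach of [19].

**Lemma 4.** *(a) The gain vector $x$ of $c$ manipulators satisfies $\mathrm{top}_k(x)\le cW(k)$ and $\sum_i(x_i-cw_j)_+\le c\Phi_j$ for all $k$ and $j$.*

*(b) Given a nonnegative integer vector $g$ in unary, we can find in polynomial time a strategy with gain at least $g$ for at most $\lceil\|g\|\rceil+b$ manipulators. Here $b=0$ for approval rules, $b=2$ for Borda, and $b=N$ in general.*

*Proof.* (a) Both left-hand sides are symmetric convex functions, and $x$ is an average of permutations of $cw$.

(b) Let $e=\lceil\|g\|\rceil$. Then $g$ is weakly majorized by $ew$, so $g\le eQw$ for some doubly stochastic matrix $Q$ [15]. Linear programming therefore finds a nonnegative matrix $X$ with all row and column sums equal to $e$ and $Xw\ge g$.

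Let $U_{ij}=\sum_{l\le j}X_{il}$. Row prefixes form one laminar family of entries and columns form another, so their joint incidence matrix is totally unimodular (cf. [12]). Hence we can find a nonnegative integer matrix $X'$ with the same row and column sums, whose prefix sums lie in $\{\lfloor U_{ij}\rfloor,\lceil U_{ij}\rceil\}$. Since
$$(Xw)_i=ew_N+\sum_{j<N}U_{ij}(w_j-w_{j+1}),$$
we have $(X'w)_i>g_i-w_1$. Decomposing $X'$ into $e$ permutation matrices gives $e$ votes, as in [13].

For approval rules $w_1=1$, and we are done by integrality. For Borda, one pair of opposite votes adds $N+1>w_1$ to every gain. In general, the $N$ cyclic shifts of an order of the rivals add $W(N)\ge w_1$. □

The real difficulty is to decide which profiles to give up.

**Theorem 5.** *For any scoring rule, let*
$$\Lambda(\tau)=\max_{1\le k\le N}\frac{\mu(\tau k)}{\mu(k)}.$$
*If $c$ manipulators can succeed with probability at least $p$, then in polynomial time we can find a strategy for at most $\lceil\Lambda(\tau)c\rceil+b$ manipulators with success probability at least $q$, where $b$ is as in Lemma 4.*

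Intuitively, the coalition cannot identify the $\tau k$ rivals that an optimal strategy pushes down hardest. It pays to push $k$ rivals down equally hard.

*Proof.* If $\tau=0$, apply Lemma 4(b) to $(cw_1,\dots,cw_1)$. This vector has norm $\Lambda(0)c$ and dominates every gain vector of $c$ manipulators.

For $\tau>0$, we use variables $z_t\in[0,1]$ for the profiles, and variables $y_{i\ell}\ge0$ for each rival $i$ and each integer level $\ell$ from 1 to the largest deficit. We maximize $\frac1T\sum_tz_t$ subject to
$$z_t\le y_{i\ell}\quad\text{whenever }\ell\le g_i^t,\qquad\qquad \sum_i\sum_{\ell>cw_j}y_{i\ell}\le c\Phi_j\quad\text{for all }j. \tag{2}$$
By Lemma 4(a), a gain vector $x$ of $c$ manipulators yields the feasible solution $y_{i\ell}=\mathbf 1[\ell\le x_i]$, $z_t=\mathbf 1[g^t\le x]$. So the optimal value is at least $p$.

Fix an optimal solution. For $\theta\in(0,1]$, let $S_\theta=\{t:z_t\ge\theta\}$ and $G=G^{S_\theta}$. We have $y_{i\ell}\ge\theta$ whenever $\ell\le G_i$, so
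$$\sum_i(G_i-cw_j)_+\le c\Phi_j/\theta\qquad\text{for all }j. \tag{3}$$
Given $k$, take $j=\lceil\theta k\rceil$. By Eqs. (3) and (1),
$$\mathrm{top}_k(G)\le kcw_j+\frac{c\Phi_j}{\theta}=\frac{c\,W(\theta k)}{\theta}=c\,\frac{\mu(\theta k)}{\mu(k)}\,W(k). \tag{4}$$
With $\theta=\tau$ this gives $\|G\|\le\Lambda(\tau)c$. Lemma 4(b) then provides a strategy of the stated size that wins on all of $S_\tau$.

Let $f=|S_\tau|/T$. If $\tau=1$, then $p=1$ and $f=1$. Otherwise
$$q+(1-q)\tau=p\le f+(1-f)\tau,$$
which gives $f\ge q$. □

For Borda, $\mu(s)\le(2N+1-s)/2$, with equality at positive integers. Hence
$$\frac{\mu(\theta k)}{\mu(k)}\le1+(1-\theta)\frac kN\le2-\theta, \tag{5}$$
and the algorithm uses at most $\lceil(2-\tau)c\rceil+2$ manipulators.

Bounded values of $k$ can be handled by enumeration.

**Proposition 6.** *For each fixed $K\ge1$, Thm. 5 remains true with the maximum restricted to $k>K$. If $N\le K$, it holds with factor 1.*

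*Proof.* Let $S^*$ be the set of profiles won by an optimal strategy for $c$ manipulators, and let $G^*=G^{S^*}$. Then $\|G^*\|\le c$. If $N\le K$, enumerate the polynomially many possibilities for $G^*$. If $N>K$ and $\tau=0$, the maximum is already attained at $k=N$.

Otherwise, enumerate the positions and values of the $K$ largest entries of $G^*$. Extend each guess to a vector $H$ by putting the smallest guessed value in all other positions. In program (2), set $z_t=0$ unless $g^t\le H$. For the correct guess the optimal value is still at least $p$, and $G\le H$ gives $\mathrm{top}_k(G)\le\mathrm{top}_k(G^*)\le cW(k)$ for $k\le K$. Eq. (4) covers $k>K$. Among the strategies that reach success probability $q$, return the smallest. □

The algorithm also applies when the beliefs can only be sampled. The winning sets $\{g:g\le x\}$ are orthants in $\mathbb R^N$, a class of VC dimension $N$. So with probability $1-\delta$, a sample of $O((m+\log(1/\delta))/\varepsilon^2)$ profiles estimates every success probability within $\varepsilon$, for all coalition sizes at once.

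## 5 LOWER BOUNDS FOR SCORING RULES

BH concerns bicliques that occupy half of each side, which corresponds to $\tau=1/2$. A graph product extends it to the other proportions.

**Lemma 7.** *Assume BH, and let $\theta,\varepsilon>0$ with $\theta+\varepsilon<1$. No polynomial-time algorithm finds an $(\varepsilon,\varepsilon)$-biclique in every graph that has a $(\theta,1-\theta-\varepsilon)$-biclique.*

*Proof.* Choose integers $h\ge2$ and $j$ with $\theta+\varepsilon/3\le j/2^h\le\theta+2\varepsilon/3$, and let $\delta=\varepsilon/(3h)$. Let $\Gamma$ be a graph with sides $L,R$ and a $(\frac12-\delta,\frac12-\delta)$-biclique $(L_0,R_0)$. Define $\Gamma^h$ on $L^h$ and $R^h$ by joining $u$ to $v$ when $u_iv_i$ is an edge of $\Gamma$ for *some* $i$.

Let $F$ consist of the $j$ lexicographically largest strings in $\{0,1\}^h$. It is closed under changing zeros to ones. Set
$$L_1=\{u:(\mathbf 1[u_i\in L_0])_i\in F\},\qquad R_1=\{v:(\mathbf 1[v_i\notin R_0])_i\notin F\}.$$
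For $u\in L_1$ and $v\in R_1$, the string of $u$ is not coordinatewise below that of $v$. So some $i$ has $u_i\in L_0$ and $v_i\in R_0$, and $(L_1,R_1)$ is a biclique.

The bits of a random $u$ are independent and equal 1 with probability at least $\frac12-\delta$. Coupling them with fair bits shows that $L_1$ has density at least $j/2^h-h\delta\ge\theta$. Likewise $R_1$ has density at least $1-j/2^h-h\delta\ge1-\theta-\varepsilon$.

An algorithm as in the statement would thus find an $(h\delta,h\delta)$-biclique $(L',R')$ in $\Gamma^h$. We recover a $(\delta,\delta)$-biclique of $\Gamma$ by induction on $h$, keeping $\delta$ fixed. The case $h=1$ is trivial. For $h>1$, call $u_1\in L$ *heavy* if its slice $\{u':(u_1,u')\in L'\}$ has density at least $(h-1)\delta$ in $L^{h-1}$. Define heavy vertices of $R$ in the same way. At least a $\delta$ fraction of each side is heavy. If the heavy vertices form a biclique, we are done. Otherwise the slices of a nonadjacent heavy pair form a biclique of $\Gamma^{h-1}$, and we recurse. This polynomial-time procedure contradicts BH. □

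**Theorem 8.** *Assume BH and $0<q<p<1$. Suppose that for some $\gamma>0$ and all large $m$, a scoring rule has an integer $k\in[m^\gamma,N]$ with $\mu(\tau k)/\mu(k)\ge\lambda_0$. Then its overhead is at least $\lambda_0$.*

The idea is that a small coalition must neglect some rivals. These rivals and the profiles that it wins form a biclique.

*Proof.* We first realize the deficits that we need. For an alternative $a$, let $B_a$ consist of $N$ votes that rank $a$ first and shift the others cyclically. These votes give $a$ a lead of $W(N)$ over every other alternative. Given a set $E$ of rivals and an integer $M\ge1$, take $m(M+1)$ copies of $B_a$ for each $a\in E$, and $m$ copies of $B_d$. The deficit is
$$D=MmW(N)+1$$
on $E$ and zero elsewhere. Call this profile $\mathbf v(E)$. Its size is a multiple of $m$, so all these profiles can be padded to a common size with groups of $m$ cyclically shifted votes.

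Suppose that $\lambda<\lambda_0$ is achievable with polynomial $b$. For a rational $\varepsilon\in(0,q)$, let
$$q_0=q-\varepsilon,\qquad\theta=\frac{p-q_0}{1-q_0},\qquad\rho=\theta+\varepsilon.$$
Then $\rho>\tau$, and $\rho\to\tau$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\rho<1$ and
$$\frac{\lambda\rho}{\lambda_0\tau}+\varepsilon<(1-\varepsilon)^2. \tag{6}$$

Take a graph with sides $L,R$ and a $(\theta,1-\rho)$-biclique $(L_1,R_1)$. Choose $m$ polynomial in $|R|$ and large enough that some $k\in[|R|/\varepsilon,N]$ has $\mu(\tau k)/\mu(k)\ge\lambda_0$. Give each $v\in R$ its own block of $\lfloor k/|R|\rfloor$ rivals. In total the blocks contain between $(1-\varepsilon)k$ and $k$ rivals.

For $u\in L$, let $E_u$ be the union of the blocks of the non-neighbors of $u$. The beliefs give probability $q_0$ to $\mathbf v(\emptyset)$ and divide the rest equally among the profiles $\mathbf v(E_u)$. Choose $M$ polynomial in $m$ so that $\varepsilon D/\mu(k)\ge\lambda m+b(m)$.

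The sets $E_u$ with $u\in L_1$ together contain at most $\rho k$ rivals. The vector equal to $D$ on these rivals and zero elsewhere has norm at most $D/\mu(\rho k)$. By Lemma 4(b), a coalition of size $c=\lceil D/\mu(\rho k)\rceil+N$ can succeed with probability at least $q_0+(1-q_0)\theta=p$.

Run the algorithm with this $c$, and let $c'$ be the size of the coalition returned. Since $W$ is nondecreasing, $\mu(\rho k)\ge(\tau/\rho)\mu(\tau k)\ge(\tau/\rho)\lambda_0\mu(k)$. By Eq. (6),
$$c'\le\frac{\lambda D}{\mu(\rho k)}+\lambda m+b(m)<(1-\varepsilon)^2\frac D{\mu(k)}. \tag{7}$$

Let $L'$ be the set of $u$ such that the returned strategy wins on $\mathbf v(E_u)$. Its success probability is at least $q_0+\varepsilon$, so $|L'|\ge\varepsilon|L|$. Let $R'$ be the set of $v$ whose block contains a rival with gain below $D$. Then $(L',R')$ is a biclique.

If $|R'|<\varepsilon|R|$, then at least $(1-\varepsilon)^2k$ rivals in the blocks have gain at least $D$. Lemma 4(a) gives $(1-\varepsilon)^2kD\le c'W(k)$, contradicting Eq. (7). So we have found an $(\varepsilon,\varepsilon)$-biclique, contrary to Lemma 7. □

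*Proof of Thm. 1 for scoring rules.* For Borda, Eq. (5) gives the upper bound, and $\mu(\tau N)/\mu(N)\to2-\tau$ as $m\to\infty$.

For an approval rule with $h$ zeros, $\mu(s)=\min\{1,h/s\}$. Hence $\Lambda(\tau)=\min\{1/\tau,N/h\}$, and the maximum is attained at index $N$. This tends to the stated value, and Prop. 6 disposes of bounded $m$.

For $q<p<1$, Thm. 8 with index $N$ gives the matching lower bounds. For $p=1$, the upper bound is 1. For $p=q$, note that the overhead is nonincreasing in $p$, and let $p$ decrease to $q$. □

For Thm. 2 we run the connection in the other direction. The instances on which our rounding is nearly tight contain large bicliques, and finding even a small one saves manipulators.

*Proof of Thm. 2.* One direction is Thm. 1. For the other, suppose that BH fails for some $\delta\in(0,\frac14)$, which we may decrease to a rational. Let $\eta=\delta/100$. We show that $\frac32-\eta^2$ is achievable at $p=\frac12$, $q=\eta^2$, where $2-\tau>\frac32$.

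By Prop. 6 we may assume $N\ge5$. By Lemma 4(b), it suffices to find a set $S'$ of at least $\eta^2T$ profiles with $\|G^{S'}\|\le(\frac32-\eta^2)c$.

Solve program (2). If $|S_{1/2+\eta^2}|\ge\eta^2T$, this set works by Eqs. (4) and (5). Otherwise let $S=S_{1/2-\eta}$, and let $f$ be the fraction of profiles outside $S$. Then
$$\tfrac12\le\tfrac1T\textstyle\sum_tz_t\le(\tfrac12+\eta^2)+\eta^2-f\eta,$$
so $f\le2\eta$.

Let $j=\lceil N/2\rceil$ and $R=\{(i,\ell):cw_j<\ell\le G^S_i\}$. By Eq. (3), $|R|\le2c\Phi_j/(1-2\eta)$. We will find $S'\subseteq S$ with $|S'|\ge\delta|S|\ge\eta^2T$ and
$$\sum_i(G_i^{S'}-cw_j)_+\le(2-\delta)c\Phi_j. \tag{8}$$
If $|R|\le(2-\delta)c\Phi_j$, take $S'=S$. Otherwise, join $t\in S$ to $(i,\ell)\in R$ when $g_i^t<\ell$.

Let $x$ be the gain vector of the promised strategy. It wins on at least $(\frac12-2\eta)T\ge(\frac12-\delta)|S|$ members of $S$. Each of these is adjacent to every $(i,\ell)\in R$ with $\ell>x_i$. By Lemma 4(a), the number of such pairs is at least $|R|-c\Phi_j\ge(\frac12-\delta)|R|$. We can therefore find a $(\delta,\delta)$-biclique $(S',R')$. Every $(i,\ell)\in R'$ has $\ell>G^{S'}_i$, so the left side of Eq. (8) is at most $(1-\delta)|R|\le(2-\delta)c\Phi_j$, as required.

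It remains to bound $\mathrm{top}_k(G^{S'})/(cW(k))$. For $k\le(1-\delta/24)N$, Eqs. (4) and (5) bound it by
$$1+(\tfrac12+\eta)(1-\tfrac{\delta}{24})\le\tfrac32-\eta.$$
For larger $k$, Eqs. (8) and (1) give
$$\mathrm{top}_k(G^{S'})\le Ncw_j+(2-\delta)c\Phi_j=c\,\big(2W(N/2)-\delta\Phi_j\big).$$
Here $2W(N/2)\le\frac32W(N)$ by Eq. (5), and $\Phi_j=j(j-1)/2\ge W(N)/8$ because $N\ge5$. Also $W(k)\ge(1-\delta/24)W(N)$. The ratio is thus at most
$$\frac{3/2-\delta/8}{1-\delta/24}\le\tfrac32-\tfrac\delta{16}\le\tfrac32-\eta^2.\qquad\square$$

## 6 MAXIMIN AND COPELAND

Under a scoring rule, winning on a given set of profiles is a single covering problem. Under maximin and Copeland there is a further choice: the coalition must decide *which* alternative will defeat each rival, and the same votes must serve all profiles. We show that this choice is hard even when $p=1$. Our gadget orients the edges of a graph, in the spirit of constraint logic [10] and of reductions for Copeland manipulation [8].

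A *requirement* on a set $Z$ is a pair $(v,J)$ with *head* $v\in Z$ and $\emptyset\ne J\subseteq Z\setminus\{v\}$. An asymmetric relation $\to$ *meets* it if $u\to v$ for some $u\in J$. A *bundle* is a nonempty set of requirements whose sets $\{v\}\cup J$ are pairwise disjoint. It is met when all its requirements are.

**Lemma 9.** *Fix an integer $K\ge5$ and $q>0$. Given a list of bundles on $Z$, it is NP-hard to distinguish the following cases.*

- *Yes: there are $K$ rankings of $Z$ such that, for each requirement $(v,J)$ in each bundle, some $u\in J$ is above $v$ in at least $K-1$ of them.*
- *No: every asymmetric relation meets less than a $q$ fraction of the bundles.*

*Proof.* By the PCP theorem [1], for some $\gamma>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

Create an element for each clause. For each variable $\xi$, create a path of elements $y_0,\dots,y_{K-2}$, and identify $y_0$ with the literal $\xi$ and $y_{K-2}$ with $\neg\xi$. Write $l'$ for the neighbor of a literal $l$ on its path. Each clause $C$ has the following requirements:

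1. $(C,\{\text{literals of }C\})$;
2. $(l,\{C,l'\})$ for each literal $l$ of $C$;
3. $(y_i,\{y_{i-1},y_{i+1}\})$ for each interior element on the path of each variable of $C$.

Repeat requirements so that every clause has exactly $3K$.

Suppose the formula has a satisfying assignment. Put the clauses in layer 0. Put the elements of each path in layers $1,\dots,K-1$, starting from its false literal. Every requirement $(v,J)$ then has some $u\in J$ in the layer just before that of $v$, modulo $K$. Take the $K$ cyclic shifts of the order of the layers, ordering each layer arbitrarily. All but one of these rankings place $u$ above $v$.

Conversely, given an asymmetric relation, make $\xi$ true iff $y_1\to y_0$. Suppose that all requirements of $C$ are met. Then $l\to C$ for some literal $l$ of $C$, and asymmetry forces $l'\to l$. If $l=\xi$, then $\xi$ is true. If $l=\neg\xi$, the requirements of type 3 force $y_{i-1}\to y_i$ successively for $i=K-3,\dots,1$, so $\xi$ is false. In both cases $C$ is satisfied. For a formula of the second kind, every asymmetric relation therefore misses at least a $\gamma/(3K)$ fraction of the requirements.

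Finally, take $s$ disjoint copies of the construction, where $s$ is a constant with $(1-\gamma/(3K))^s<q$. The bundles are all ways of choosing one requirement from each copy. In the Yes case, concatenate the rankings of the copies. In the No case, the fractions met in the copies multiply. □

We use McGarvey's construction [16], which realizes any prescribed even margins with a number of votes polynomial in $m$ and the largest margin. Pairs of mutually reversed votes pad the profiles to a common size. Together with Prop. 3, the following result completes the proof of Thm. 1.

**Theorem 10.** *Unless P = NP, for every $(p,q)$ no factor below 2 is achievable for maximin, and no finite factor is achievable for Copeland.*

*Proof.* Suppose that $\lambda$ is achievable with polynomial $b$. We create one profile for each bundle of Lemma 9. In the Yes case, $c$ manipulators will win on every profile. In the No case, no coalition of size at most $\lambda c+b(m)$ will reach success probability $q$. Running the algorithm and evaluating its output then distinguishes the cases.

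*Maximin.* Let $\lambda<2$, and choose $K\ge5$ with $\lambda K<2(K-1)$. The alternatives are $Z\cup\{d,e\}$. Choose $M$ polynomial in $m$ so that $c=KM$ and $h=(K-1)M$ satisfy $\lambda c+b(m)<2h$. The profile of a bundle has these margins, and all others are zero:

- $e$ beats $d$ by $6h$;
- for each requirement $(v,J)$, every $u\in J$ beats $v$ by $4h+2$;
- $d$ beats each non-head in $Z$ by $12h$, and one head beats $e$ by $12h$.

Add $c'<2h$ manipulators. The score of $d$ becomes $-6h+c'$, while $e$ and the non-heads score at most $-12h+c'$. Consider a requirement $(v,J)$. The margins of $v$ over alternatives outside $J$ are at least $-c'>-6h+c'$. If $f$ manipulators rank $u\in J$ above $v$, the margin of $v$ over $u$ is $-4h-2+c'-2f$. This is below the score of $d$ iff $f\ge h$.

So $d$ wins iff the bundle is met by the relation "at least $h$ manipulators rank $u$ above $v$." This relation is asymmetric because $c'<2h$, which settles the No case. In the Yes case, $M$ copies of each of the $K$ rankings, with $d$ first and $e$ last, win on every profile.

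*Copeland.* Let $K=c=5$. The alternatives are $Z\cup\{d\}\cup Y$, with $|Y|=2|Z|+3$. In the profile of a bundle, each head beats the members of its set $J$ by 2. Every other pair has an even margin of size greater than $5\lambda+b(m)$, so the coalition cannot affect its outcome.

Orient these other pairs arbitrarily within $Z\cup\{d\}$, and as a regular tournament within $Y$. The non-heads in $Z$ lose to all of $Y$. Each head, and $d$, beats just enough members of $Y$ to have exactly $|Y|$ wins.

Whatever the coalition does, $d$ scores $|Y|$, the non-heads in $Z$ score at most $|Z|$, and the members of $Y$ score at most $(|Y|-1)/2+|Z|+1<|Y|$. For $d$ to win, each head $v$ must cease to beat some $u\in J$. This needs a strict majority of the manipulators to rank $u$ above $v$. Strict majority is an asymmetric relation, which settles the No case. In the Yes case, extend the five rankings to votes. Each head then has margin at most $2+1-4<0$ over some member of its set $J$, so $d$ wins on every profile. □

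## 7 CONCLUDING REMARKS

We have measured the computational barrier to Bayesian manipulation in units of manipulators. Under Borda, uncertainty raises the cost of efficiency from one additional voter to a doubling of the coalition, and additional risk buys back those voters at an exact rate. Under maximin, no efficient algorithm improves on the worst-case guarantee of the balanced strategy, however much risk it accepts. Under Copeland, additional voters cannot substitute for computation.

Our lower bounds for scoring rules are conditional on BH, and Thm. 2 shows that an unconditional proof for Borda would establish BH itself. For general scoring rules, the bounds of Prop. 6 and Thm. 8 can differ if the ratio $\mu(\tau k)/\mu(k)$ peaks only at unbounded but subpolynomial $k$, or oscillates with $m$. Our hard instances also use strongly correlated votes, so restricted beliefs may have a smaller overhead. Finally, it would be interesting to determine the corresponding curves for destructive manipulation, and for coalitions that must limit the loss in social welfare that they cause.
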